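# Learning Visual Word Weights from Pairwise Constraints Without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights for a vocabulary of $m$ visual words can be learnt from must-link and cannot-link constraints by thresholding a weighted distance. Existing mistake bounds treat the constraints as unrelated examples and diverge as the margin shrinks. We ask what changes when the thresholded distance divides the images into $k$ classes. We show that the margin is then unnecessary: the optimal mistake bound is $\Theta(m(k+\log m))$, whatever the weights and the number of images. If the images are known in advance, or the constraints are drawn at random, the complexity falls to $\min\{k\sqrt m,m\}$ up to logarithmic factors. With few classes, far fewer constraints than weights are therefore needed. The same square root governs the time needed to find weights that cluster a given collection.

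## 1. Introduction

Users find it easy to say whether two images belong together. Mallapragada, Jin and Jain [14] use such judgements to prune a visual vocabulary. Their online algorithm gives each word a nonnegative weight, and predicts that two images share a cluster when their weighted distance is below a threshold.

Their analysis allows arbitrary constraints. In their experiments, however, the constraints come from class labels, and only 300 are used to weight 5,000 words. Class labels make the must-link relation transitive. A weighted distance that reproduces the classes must respect this even on pairs that the user never labels.

In this paper we determine how much transitivity is worth. It replaces the margin, and in two of the three standard protocols it saves a square root in the vocabulary size (Table 1).

| Worst-case cost | Any constraints satisfied by some weights | Constraints from $k$ classes |
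|---|---|---|
| Mistakes, images unknown | unbounded | $\Theta(m(k+\log m))$ |
| Mistakes, $n\ge m$ known images | $\tilde\Theta(m)$ | $\tilde\Theta(\min\{k\sqrt m,m\})$ |
| Random constraints for error $\epsilon$ | $\Theta(m/\epsilon)$ | $\tilde\Theta(\min\{k\sqrt m,m\}/\epsilon)$ |

Table 1. The middle column is the classical theory of linear classifiers, and the last column is proved here. The tilde hides logarithms of $m$, and in the second row of $n$.

## 2. Related work

The mistake bounds of [14] and of POLA [17] grow with the inverse square of the margin. Cutting-plane learners [13] depend only logarithmically on the precision of the data. For arbitrary constraints some such dependence is unavoidable, since thresholds on the real line have no finite mistake bound [12]. In the batch setting, Verma and Branson [18] show that the sample complexity of metric learning scales with the dimension when nothing is assumed about the data.

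Gentile, Herbster and Pasteris [7] reduce online same-class prediction to online classification. Their reduction loses a factor $\log k$, which they show to be necessary in general. We avoid this loss by a packing argument based on the polynomial method for spherical codes [5, 11].

Clusterings separated by a distance threshold are called *perfect* in [1]. Balcan, Blum and Vempala [3] introduced the idea of counting the clusterings that have such a property. These works fix the similarity, whereas we range over all word weights. Bressan et al. [4] recover clusters under unknown seminorms by active queries. They assume a margin, and their query bound is exponential in the dimension.

## 3. Problem formulation

An image is a histogram $\mathbf x\in\mathbb R^m$. For $\mathbf w\in\mathbb R_+^m$, its squared distance to $\mathbf x'$ is

$$d(\mathbf x,\mathbf x')=\sum_{l=1}^m w_l(x_l-x_l')^2.$$

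We write $d_{ij}=d(\mathbf x_i,\mathbf x_j)$. A partition of a set of images is *explainable* if there are $\mathbf w$ and $b>0$ such that $d_{ij}<b$ within classes and $d_{ij}>b$ between classes.

A constraint is a pair of images labeled $+1$ (must-link) or $-1$ (cannot-link). A *$k$-class sequence* is a sequence of constraints that agrees with an explainable partition, into at most $k$ classes, of all the images occurring in it. Every subsequence of a $k$-class sequence is again one. The online learner knows $k$, and predicts each label before seeing it.

We assume $k\ge2$ and $m\ge17$, and put $r=m+1$. Logarithms are binary and implicit constants are absolute.

Our constructions use finitely many arbitrary vectors in $\mathbb R^{m-1}$. To turn them into histograms, translate and scale them all so that the entries are nonnegative with sum at most one, and put the remaining mass in a word of weight zero.

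## 4. Online algorithm using anchors

Section 4.1 describes the learner, Section 4.2 bounds its mistakes, and Section 4.3 gives the matching lower bound.

### 4.1. Algorithm

The main component is a *decoder*. It holds a string of advice, receives images $\mathbf x_1,\dots,\mathbf x_n$, and outputs the class of each image before seeing the next. The learner will take a majority vote over all advice strings.

We describe the decoder together with the correct advice for a partition explained by $(\mathbf w,b)$. Scale so that $b=1$, and let

$$\tau=\frac1{4r},\qquad \delta=\frac{\tau}{2r}.$$

The advice for Steps 1 and 3 is stored in a header, and the rest is read as needed. On receiving $\mathbf x_i$, the decoder proceeds as follows.

**Step 1.** The first image of a class is its *founder*. The header lists the indices of the founders. If $\mathbf x_i$ is a founder, open a new class.

**Step 2.** For each word $l$, consider the gaps between consecutive values taken by the founders seen so far. A gap is *wide* if its length times $\sqrt{w_l}$ exceeds 4. A new founder creates at most two gaps per word, and the advice says which of them are wide.

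Let $g_l$ be the length of the shortest current wide gap, or $\infty$ if there is none. For $j<i$, call the pair $(i,j)$ *remote* if $|x_{il}-x_{jl}|\ge g_l/2$ for some $l$.

**Step 3.** Maintain estimates $\hat w_l$, initially zero. For each word $l$, the header records the first non-remote pair $(i,j)$, if any, with $w_l(x_{il}-x_{jl})^2>\delta$. It also records this quantity rounded down to a multiple of $\delta^2$. When that pair is reached, set $\hat w_l$ to the recorded value divided by $(x_{il}-x_{jl})^2$.

After these updates, put $\hat d_{ij}=4$ for remote pairs and $\hat d_{ij}=\sum_l\hat w_l(x_{il}-x_{jl})^2$ for the others.

**Step 4.** If $\hat d_{ij}<1-\tau$ for some $j<i$, output the class of $\mathbf x_j$. Otherwise declare $\mathbf x_i$ an *anchor*.

**Step 5.** Suppose that $\mathbf x_i$ is an anchor but not a founder. A class is a *candidate* if $\hat d_{ij}<1$ for all of its anchors $\mathbf x_j$. A class that currently has $u$ anchors has *level* $\lfloor\log u\rfloor$.

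Let $J=\lfloor\log r\rfloor$. The advice gives the level $s$ of the correct class in unary, using $J-s+1$ bits. It then identifies that class among the $q_i$ candidates of level $s$, using $\lceil\log q_i\rceil$ bits.

If the advice is malformed, the decoder outputs class 1 from then on. The learner is Algorithm 1, whose parameters are fixed in Theorem 1.

**Algorithm 1** (Halving over advice)

1. Start with an empty list of constraints and all advice strings of length $L$.
2. Given a new pair, run each remaining string on the listed images followed by the two new images. Predict by majority whether the new images share a class.
3. After a mistake, append the constraint to the list and delete the strings that voted wrongly. Otherwise change nothing.

### 4.2. Theoretical analysis

We first verify that the decoder is well defined and correct.

**Lemma 1.** *With the correct advice, the following hold.*

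*(a) Every non-remote pair satisfies $w_l(x_{il}-x_{jl})^2\le16k^2$ for all $l$.*

*(b) We always have $\hat d_{ij}\le d_{ij}$. If $\hat d_{ij}<1$, then $d_{ij}\le\hat d_{ij}+\tau$.*

*(c) Any two anchors have $d_{ij}\ge1-\tau$, and each class has at most $r$ anchors.*

*(d) Every output is correct.*

*Proof.* (a) Assume $w_l>0$. In word $l$, each image is within $1/\sqrt{w_l}$ of its founder. If $g_l$ is finite, the two founders therefore differ by less than $g_l/2+2/\sqrt{w_l}<g_l$. Whether or not $g_l$ is finite, no wide gap lies between them. Hence $\sqrt{w_l}\,|x_{il}-x_{jl}|\le4(k-1)+2$.

(b) A remote pair has $d_{ij}>4$. Consider a non-remote pair. A word already updated in Step 3 has $(1-\delta)w_l\le\hat w_l\le w_l$, and every other word contributes at most $\delta$ to $d_{ij}$. Thus

$$(1-\delta)d_{ij}-m\delta\le\hat d_{ij}\le d_{ij}.$$

If $\hat d_{ij}<1$, this gives $d_{ij}-\hat d_{ij}\le r\delta/(1-\delta)\le\tau$.

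(c) The first claim follows from (b). Suppose that a class has $m+2$ anchors. They have an affine dependence $\mathbf c\ne0$, with $\sum c_i=0$ and $\sum c_i\mathbf x_i=0$. Then

$$0=\sum_{i\ne j}c_ic_jd_{ij}=-\|\mathbf c\|^2-\sum_{i\ne j}c_ic_j(1-d_{ij})\le(-1+r\tau)\|\mathbf c\|^2<0,$$

a contradiction.

(d) By (b), Step 4 copies a class only when $d_{ij}<1$. In particular, founders are anchors. In Step 5 the correct class is a candidate by (b), and its level is at most $J$ by (c). □

Naming the class of every anchor directly would cost about $km\log k$ bits. The next lemma shows that a class with many anchors is rarely a candidate, which reduces the cost to $O(km)$.

**Lemma 2.** *Let $Y,Z\subset\mathbb R^m$ with $1\le|Y|=t\le r$. Suppose that squared Euclidean distances are at least $1-\tau$ within each set, and at most $1+\tau$ between the sets. Then $|Z|\le t\,a_t$, where*

$$a_t=\begin{cases}4^r,&t<10,\\ t^{\,2+200r/t^2},&10\le t<\sqrt{8r},\\ 9r^2/t^2,&t\ge\sqrt{8r}.\end{cases}$$

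*Moreover, $\sum_{s=0}^J2^s\log a_{2^s}=O(r)$.*

*Proof.* Let $\mathbf c$ be the centroid of $Y$, and let $2\rho^2=1+1/t+3\tau$. Each $\mathbf z\in Z$ satisfies

$$\|\mathbf z-\mathbf c\|^2=\frac1t\sum_{\mathbf y}\|\mathbf z-\mathbf y\|^2-\frac1{2t^2}\sum_{\mathbf y,\mathbf y'}\|\mathbf y-\mathbf y'\|^2\le\rho^2.$$

Append a coordinate to each $(\mathbf z-\mathbf c)/\rho$ to make it a unit vector in $\mathbb R^r$. We obtain $N=|Z|$ unit vectors with mutual distances at least $2/3$ and inner products at most

$$1-\frac{1-\tau}{2\rho^2}\le\frac1t+4\tau\le\frac2t=:\alpha.$$

Comparing volumes of balls gives $N\le4^r$, which covers the first range.

Let $\xi$ be the inner product of two of these vectors, drawn independently and uniformly. Every moment of $\xi$ is nonnegative, being the squared norm of an average tensor power. We also have Welch's bound [19],

$$\mathbb E\,\xi^{2h}\ge1/B_h,\qquad B_h=\binom{r+h-1}{h}.$$

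It holds because the Gram matrix of the $h$-th tensor powers has trace $N$ and rank at most $B_h$.

For $t\ge10$, take $h=\lceil100r/t^2\rceil$. Then $B_h\alpha^{2h}\le(e(1+r/h)\alpha^2)^h\le1/4$. The polynomial $\xi^{2h}(\xi+\alpha)$ is at most $2\alpha^{2h+1}$ for $\xi\le\alpha$, and at most 2 at $\xi=1$. Taking expectations,

$$\frac{\alpha}{B_h}\le2\alpha^{2h+1}+\frac2N\le\frac{\alpha}{2B_h}+\frac2N.$$

Hence $N\le2tB_h\le t^{2h+1}$, which covers the second range.

For $t\ge\sqrt{8r}$, take $\beta=1/(r\alpha)$, so that $2\alpha\le\beta\le1/2$. The polynomial

$$(\xi-\alpha)(\xi+\beta)^2=\xi^3+(2\beta-\alpha)\xi^2+\beta(\beta-2\alpha)\xi-\alpha\beta^2$$

has expectation at least $(2\beta-\alpha)/r-\beta/r\ge\beta/(2r)$. It is nonpositive for $\xi\le\alpha$ and at most $9/4$ at $\xi=1$. Therefore $N\le9r^2/t$.

It remains to sum $t\log a_t$ over powers of two. The first range contributes at most $30r$. The second contributes $\sum(2t+200r/t)\log t=O(r)$. The third contributes $\sum t\log(9r^2/t^2)=O(r)$. □

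**Lemma 3.** *For $n\ge k$, the correct advice has length*

$$O\big(km+m\log(nkm)+k\log(en/k)\big).\tag{1}$$

*Proof.* Step 1 uses $O(k\log(en/k))$ bits, and Step 2 uses at most $2km$. By Lemma 1(a), Step 3 uses $O(\log(nkm))$ bits per word.

For Step 5, fix a level $s$, put $t=2^s$, and let $I$ be the set of anchors assigned at that level. A class gains at most $t$ anchors while at level $s$, so $|I|\le kt$. Encoding the levels thus costs at most $k\sum_s2^s(J-s+1)\le4kr$ bits in total.

Whenever a class of level $s$ is a candidate for an anchor, that anchor is within squared distance $1+\tau$ of the first $t$ anchors of the class. Apply Lemma 2 after multiplying coordinate $l$ by $\sqrt{w_l}$. It shows that this happens at most $ta_t$ times per class, so $\sum_{i\in I}q_i\le kta_t$. Since $\log q\le\log a+q/a$,

$$\sum_{i\in I}\lceil\log q_i\rceil\le kt\,(2+\log a_t).$$

By Lemma 2, the sum over levels is $O(kr)$. □

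**Theorem 1.** *Algorithm 1 makes $O(m(k+\log m))$ mistakes on every $k$-class sequence.*

*Proof.* Let $T=\lceil Km(k+\log m)\rceil$ and $n=2T$, and let $L$ be the bound (1). Since $n\le4Kkm^2$, we have $L=O\big((1+\log K)\,m(k+\log m)\big)$. Fix the absolute constant $K\ge1$ so that $L<T$.

Suppose that the learner makes $T$ mistakes. Its list is then a $k$-class sequence with $n$ images, counting repetitions. By Lemmas 1 and 3, some string, padded to length $L$, decodes all their classes correctly. The decoder never looks ahead, so this string was never deleted. But each mistake deletes at least half of the remaining strings, and $2^{L-T}<1$. □

### 4.3. Lower bound

Both terms of Theorem 1 are necessary.

**Theorem 2.** *Every learner, possibly randomized, makes $\Omega(m(k+\log m))$ expected mistakes on some $k$-class sequence.*

*Proof.* Let $p=\lfloor m/2\rfloor-1$, and form $p$ groups of two words. We give two constructions. In each, $\sigma_1,\dots,\sigma_n$ are independent uniform signs, and $\mathbf x_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Put

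$$\theta_i=\frac12+\sum_{j<i}\sigma_j2^{-j-1},\qquad\theta=\theta_{n+1},\qquad b=2(1+\theta).$$

Then $0<\theta<1$ and $\sigma_i(\theta-\theta_i)\ge2^{-n-1}$. Let $\eta>0$ be sufficiently small in terms of $n$ and $m$.

*The term $km$.* Use $\lfloor k/2\rfloor$ phases of $p$ images. Within a phase, each image owns a different group. Image $\mathbf x_i$ has value $(1,1)$ in its own group. It has value $\eta\sigma_j(-\theta_i,1)$ in the group of each earlier image $\mathbf x_j$ of its phase, and zero in the other groups. Every group has weights $(1,\theta)$.

One more word, of weight 1, holds three times the phase number. Images in different phases thus have $d_{ij}\ge9>b$.

On the groups, each image has weighted squared norm $1+\theta+O(m\eta^2)$. For $j<i$ in the same phase, the weighted inner product is $\eta\sigma_j(\theta-\theta_i)+O(m\eta^2)$. Hence

$$b-d_{ij}=2\eta\sigma_j(\theta-\theta_i)+O(m\eta^2),\tag{2}$$

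which has sign $\sigma_i\sigma_j$. The partition by phase and sign is therefore explainable.

Present each image, other than the first of its phase, paired with that first image. Each of these $\lfloor k/2\rfloor(p-1)$ labels is a fair coin independent of what the learner has seen.

*The term $m\log m$.* Use $S=\lfloor p/2\rfloor$ stages of $h=\lfloor\log S\rfloor$ images. Each stage ends by selecting a group. At stage $s$, take $2^h$ groups not yet selected and index them by $\{\pm1\}^h$. The $a$-th image $\mathbf x_i$ of the stage has value

- $\eta^{-2s}v_a(1,1)$ in the group indexed by $\mathbf v$;
- $\eta^{1-2u}(-\theta_i,1)$ in the group selected at stage $u<s$;
- zero elsewhere.

Select the group whose index equals the signs $\sigma_i$ of the stage, and give it weights $\eta^{4s}(1,\theta)$. Groups that are never selected have weight zero.

To compute distances, multiply the group selected at stage $u$ by $\eta^{2u}$, so that its weights become $(1,\theta)$. In this group, an image $\mathbf x_i$ of stage $s$ now has value $\eta(-\theta_i,1)$ if $u<s$ and $\sigma_i(1,1)$ if $u=s$. If $u>s$, its entries have size at most $\eta^2$.

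Thus (2) holds for $j<i$ in different stages. Within a stage, $b-d_{ij}=b\,\sigma_i\sigma_j+O(m\eta^2)$. The partition into two classes by sign is therefore explainable. Pairing each later image with $\mathbf x_1$ gives $Sh-1=\Omega(m\log m)$ unpredictable labels. □

Theorem 1 is specific to word weights. It fails for the full matrices learnt by POLA, even with two classes. To see this, put $\theta_i=\sum_{j<i}\sigma_j4^{-j}$, $\mathbf x_i=4^i(-\theta_i,1)$ and $\mathbf u=(1,\theta_{n+1})$. Then $|\langle\mathbf u,\mathbf x_i\rangle-\sigma_i|<1/3$. The matrix $\mathbf u\mathbf u^\top$ with threshold 1 therefore explains arbitrarily many unpredictable labels.

## 5. Known collections and random constraints

The adversary of Theorem 2 builds each image from the earlier labels. We now show that without this freedom, the complexity is governed by

$$D=\min\{k\sqrt m,\ m\}.$$

### 5.1. Counting explainable partitions

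We need an auxiliary estimate, for which we claim no novelty. It combines two standard results.

- **Forster's theorem [6].** Suppose that $N\ge r$ vectors in $\mathbb R^r$ are such that any $r$ of them are linearly independent. After an invertible linear map and normalization to unit length, they satisfy $\sum\mathbf z\mathbf z^\top=(N/r)I$.
- **Bonami's inequality [15, Theorem 9.21].** A quadratic polynomial $f$ of independent uniform signs satisfies $\|f\|_q\le(q-1)\|f\|_2$ for $q\ge2$.

**Lemma 4.** *Assign a vector $\mathbf z_{ij}\in\mathbb R^r$ to each of the $N$ edges of a simple graph. Suppose that for every assignment $\sigma$ of signs to the vertices, some $\mathbf u$ satisfies $\sigma_i\sigma_j\langle\mathbf u,\mathbf z_{ij}\rangle>0$ on all edges. Then $N=O(r\log^2r)$.*

*Proof.* Assume $N>r$. The hypothesis involves finitely many strict inequalities, so we may perturb the vectors and apply Forster's theorem. The matrix $P_{ef}=(r/N)\langle\mathbf z_e,\mathbf z_f\rangle$ is then the orthogonal projection onto the space of vectors $(\langle\mathbf u,\mathbf z_e\rangle)_e$. Its diagonal entries equal $r/N$.

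Let $y_{ij}=\sigma_i\sigma_j$, and choose $\mathbf g$ in this space with signs $\mathbf y$. Since $\|\mathbf g\|_1=\langle\mathbf g,\mathbf y\rangle=\langle\mathbf g,P\mathbf y\rangle$, we have $\|P\mathbf y\|_\infty\ge1$ for every $\sigma$.

For uniform $\sigma$, the $y_f$ are orthonormal, so $\mathbb E(P\mathbf y)_e^2=\sum_fP_{ef}^2=r/N$. Bonami's inequality gives

$$1\le\sum_e\mathbb E|(P\mathbf y)_e|^q\le N\big(q\sqrt{r/N}\big)^q.$$

Taking $q=\ln N$ yields $N=O(r\log^2N)$, and the claim follows. □

**Theorem 3.** *Any $n\ge2$ images have at most $n^{O(\min\{k\sqrt m\log m,\ m\})}$ explainable partitions into at most $k$ classes.*

*Proof.* Assume $k\le n$. Each quantity $b-d_{ij}$ is linear in $(b,\mathbf w)\in\mathbb R^r$. Distinct explainable partitions occupy distinct cells of an arrangement of $\binom n2$ hyperplanes, so there are at most $n^{2r}$ of them. It remains to treat $k\le\sqrt m$.

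Consider all labelings by $\{1,\dots,k\}$ whose partition is explainable. Suppose that $\nu$ images can each be given two distinct labels so that all $2^\nu$ choices extend to such a labeling. Join two of these images if they have the same pair of labels. With $Q=\binom k2$, convexity shows that the graph has $N\ge(\nu^2/Q-\nu)/2$ edges.

Let $\sigma_i$ record whether image $i$ takes its smaller or larger label. An edge $ij$ is must-link exactly when $\sigma_i\sigma_j=1$, so Lemma 4 applies. Consequently

$$\nu\le Q+\sqrt{2QN}=O(k\sqrt m\log m).$$

The largest such $\nu$ is the Natarajan dimension of the family of labelings. By [9], the family has at most $\sum_{i\le\nu}\binom niQ^i\le n^{3\nu}$ members. □

Call a set of pairs *shattered* if each of its labelings agrees with an explainable partition, into at most $k$ classes, of the images involved. The next construction needs only pruning, since every weight is 0 or 1.

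**Lemma 5.** *Some collection of at most $m$ images contains $\Omega(D)$ shattered pairs.*

*Proof.* Let

$$h=\lfloor\sqrt{m-1}/2\rfloor,\qquad \kappa=\min\{\lfloor k/2\rfloor,\lfloor h/2\rfloor\},\qquad t=\lfloor h/\kappa\rfloor\ge2.$$

Place $t$ images in each cell of a $\kappa\times\kappa$ grid. Each line, meaning a row or a column, contains $\ell=\kappa t$ images. Let every image choose either its row or its column as its class. We show that all these partitions are explainable.

View a word as a function on the images. We use two kinds of words.

- For each image $i$ and each line $R$ through it, include the two words $1_{R\setminus\{i\}}\pm1_{\{i\}}$. Keep the plus word if $i$ chooses $R$, and the minus word otherwise.
- For each pair $i<j$ in one cell, include the two words $\sqrt\ell\,(1_{\{i\}}\pm1_{\{j\}})$. Keep the plus word if their choices agree, and the minus word otherwise.

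There are $\kappa^2t(t+3)\le4h^2\le m-1$ words.

For disjoint $A$ and $B$, replacing $1_A+1_B$ by $1_A-1_B$ adds 4 to the squared distances between $A$ and $B$, and changes no others. Starting from the plus words, we obtain the following values.

| Position of $i$ and $j$ | $d_{ij}-2\ell(t-1)$ |
|---|---|
| No common line | $4\ell$ |
| One common line, rejected by $a$ of the two images | $2\ell+4a$ |
| Same cell, same choice | $8-2\ell$ |
| Same cell, different choices | $8+2\ell$ |

Since $\ell\ge2$, the threshold $b=2\ell t+1$ explains the partition. Pairing the first image of each cell with the others in that cell gives $\kappa^2(t-1)\ge\kappa h/3$ shattered pairs. □

### 5.2. Learning bounds

In the random model, pairs are drawn independently from an unknown distribution. They are labeled by a fixed explainable partition with at most $k$ classes. The learner is not given the collection.

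**Theorem 4.** *(a) For a known collection of $n\ge m$ images with an explainable partition into at most $k$ classes, the optimal worst-case mistake bound lies between $\Omega(D)$ and $O(D\log m\log n)$.*

*(b) For $0<\epsilon\le1/4$, the number of random constraints needed for expected error $\epsilon$ on a new pair lies between $\Omega(D/\epsilon)$ and $O(D\log^2m/\epsilon)$.*

*Proof.* (a) For the upper bound, apply the halving algorithm [12] to the partitions counted in Theorem 3. For the lower bound, label the pairs of Lemma 5 by fair coins.

(b) Let $V$ be the largest size of a shattered set. The labels are signs of linear forms on $\mathbb R^r$, so $V\le r$. A shattered set involves at most $2V$ images, and Theorem 3 gives $2^V\le(2r)^{O(D\log m)}$. Thus $V=O(D\log^2m)$.

Given $T$ training pairs and a test pair, form all label vectors induced on them by explainable partitions of their images into at most $k$ classes. This family has VC dimension at most $V$, contains the true labeling, and does not depend on the order of the pairs.

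Join two label vectors when they differ on one pair. By [8], this graph has an orientation with out-degree at most $V$; fix one independently of the order. If two label vectors fit the training labels, predict by the head of their edge. By exchangeability, the error probability is at most $V/(T+1)$. This is the one-inclusion predictor, used as in [2].

For the lower bound, spread probability $4\epsilon$ uniformly over the $V'=\Omega(D)$ pairs of Lemma 5, labeled by fair coins. Put the remaining mass on a pair $(\mathbf x,\mathbf x)$. The expected error is at least $2\epsilon(1-4\epsilon/V')^T$, which exceeds $\epsilon$ when $T<V'/(8\epsilon)$. □

These upper bounds use only that the distance is linear in its parameters. If the words form $s$ groups of visual synonyms and each group shares one weight, they therefore hold with $s$ in place of $m$.

### 5.3. Implementation details

Theorem 3 also limits the search for suitable weights. The resulting exponent is optimal for two classes, up to logarithmic factors.

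**Theorem 5.** *For rational histograms, all explainable partitions into at most $k$ classes can be listed, with their weights, in time $n^{O(k\sqrt m\log m)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, deciding whether an explainable two-class partition agrees with given constraints is impossible in time $2^{o(\sqrt m)}$ times a polynomial.*

*Proof.* Add the images one at a time. Extend each listed partition in at most $k$ ways, and test each extension by linear programming. Restrictions of explainable partitions are explainable, so none is missed. Theorem 3 bounds the length of every list.

For hardness we reduce from 1-in-3 SAT with $c\ge2$ clauses. Under the hypothesis, this problem has no $2^{o(c)}$-time algorithm [10, 16]. Give each clause four images, and call a sign pattern on them *legal* if $\sigma_1-\sigma_2+\sigma_3-\sigma_4=0$.

For each two clauses and each choice of legal patterns on them, include the word that equals these patterns on their eight images and zero elsewhere. Then $m=O(c^2)$. Within a clause we have $\mathbf x_1-\mathbf x_2+\mathbf x_3-\mathbf x_4=0$, and this relation survives the conversion to histograms.

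We claim that a sign assignment is explainable exactly when it is legal on every clause. If it is legal, keep the $\binom c2$ words that agree with it. Then $2(c-1)-d_{ij}$ is a positive multiple of $\sigma_i\sigma_j$.

Conversely, the four images of a clause form a parallelogram under any weights. Since $d_{12}=d_{34}$, an explainable assignment has $\sigma_1\sigma_2=\sigma_3\sigma_4$. Its pattern is thus legal or alternating. An alternating pattern would put all four squared sides above $b$ and both squared diagonals below $b$, contradicting the parallelogram law.

Finally, let $(-1)^a\sigma_a$ represent the $a$-th literal of a clause for $a\le3$, and let $\sigma_4$ represent "true". Pairwise constraints can force all copies of "true" to agree and all occurrences of a variable to be consistent. A clause is then legal exactly when one of its three literals is true. □

## 6. Summary and conclusions

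When word weights divide the images into $k$ classes, pairwise constraints can be predicted online with $\Theta(m(k+\log m))$ mistakes and no margin. For known collections or random constraints, the complexity is $\min\{k\sqrt m,m\}$ up to logarithmic factors.

The results assume that the classes are separated exactly on all pairs. Our learners predict labels rather than maintain a single pruned vocabulary, and they do not run in polynomial time. It remains open whether efficient learners can attain the same bounds, and whether the logarithmic gaps in Theorem 4 can be closed.

## References

[1] M. Ackerman and S. Dasgupta. Incremental clustering: The case for extra clusters. In *NIPS*, 2014.

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[3] M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008.

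[4] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. On margin-based cluster recovery with oracle queries. In *NeurIPS*, 2021.

[5] P. Delsarte, J.-M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6, 1977.

[6] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 65(4), 2002.

[7] C. Gentile, M. Herbster, and S. Pasteris. Online similarity prediction of networked data from known and unknown graphs. In *COLT*, 2013.

[8] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

[9] D. Haussler and P. M. Long. A generalization of Sauer's lemma. *J. Combin. Theory A*, 71(2), 1995.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4), 2001.

[11] G. A. Kabatiansky and V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14(1), 1978.

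[12] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[13] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1, 1994.

[14] P. K. Mallapragada, R. Jin, and A. K. Jain. Online visual vocabulary pruning using pairwise constraints. In *CVPR*, 2010.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[16] T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[17] S. Shalev-Shwartz, Y. Singer, and A. Ng. Online and batch learning of pseudo-metrics. In *ICML*, 2004.

[18] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*, 2015.

[19] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Information Theory*, 20(3), 1974.
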